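# Counting Strategies in Non-Uniform Markov Games: Indeterminacy and Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-bounded reachability in continuous-time Markov games whose players see only the current location and the number of steps taken. Uniform games are determined for these counting strategies, and Rabe and Schewe (2010) state the same for all games. We show that this extension fails, and we measure by how much. If the time bound times the largest rate is at most $T$, the lower and the upper value can differ by $1-O(\log^{3/2}T/\sqrt T)$, even for randomised strategies. The error term is optimal up to a factor of $O(\log T)$.

Any two distinct rational rates, however close, already cause a complete breakdown for suitable time bounds. The deterministic and randomised lower and upper values can approach every quadruple that the trivial inequalities allow. Moreover, for every fixed $0<\varepsilon<1/2$, it is $\Sigma_2^p$-complete to distinguish a lower value of at least $1-\varepsilon$ from one of at most $\varepsilon$, for a suitable constant time bound and plays of constant length.

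## 1 Introduction

Continuous-time Markov games model systems with random delays in which some decisions belong to a controller and others to a hostile environment. In the time-bounded reachability problem, the controller maximises the probability of entering a goal region before a deadline, and the environment minimises it. The one-player case is the continuous-time Markov decision process (CTMDP).

A player without a clock has to estimate the elapsed time from what it remembers. A *history-dependent* (H) strategy remembers all locations and actions. A *counting* (C) strategy remembers only the number of steps, which makes it much cheaper to implement. In a *uniform* model, where all actions have the same rate, this number carries all the available information about time. We ask how much of the theory of counting strategies survives without uniformity.

**Optimal strategies.** Baier et al. [1] showed that counting is as good as history dependence in uniform CTMDPs, but not in general ones. Brázdil et al. [3] proved that Markov games are determined for history-dependent strategies, and they computed optimal strategies in uniform games. Rabe and Schewe [8] constructed optimal counting and history-dependent schedulers for all CTMDPs.

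The final result of [8], Theorem 4.3, carries this construction over to all Markov games. For counting strategies, it asserts that deterministic optimal strategies exist, that they remain optimal among randomised strategies, and that the optimal probability is a finite sum $\sum_i\eta_ie^{\delta_i}$ with algebraic $\eta_i,\delta_i$. Its proof sketch obtains these strategies as an equilibrium. (We refer to the 2010 text throughout. Of the journal version [9] we have seen only the abstract, and we make no claim about its formulation.)

Counting players have imperfect recall, and general games with imperfect recall need not have a value [13]. Their max-min problem is $\Sigma_2^p$-complete for deterministic strategies [7] and, at inverse-polynomial precision, for randomised ones [14, 12]. These results do not settle the present case, because they allow arbitrary information to be hidden from a player. In a Markov game, the only relevant hidden quantity is the elapsed time, and less of it is always better for the maximiser.

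**Contribution.** The counting half of [8, Theorem 4.3] is false, and four locations suffice to refute it (Subsection 3.3). The history-dependent half, and the results on CTMDPs and uniform games, are not affected. Our main results show how little can be recovered by weakening the claim.

In Section 3, we determine the largest possible gap between the lower and the upper value. With $T$ as in the abstract, its distance from $1$ lies between $\Omega(\log^{1/2}T/\sqrt T)$ and $O(\log^{3/2}T/\sqrt T)$. Thus there are games that are lost with probability close to one by whichever player commits to a counting strategy first. We leave the remaining logarithmic factor open.

In Section 4, we fix two arbitrary distinct rational rates and allow the time bound to be large. We show that the four counting values and the history-dependent value obey only the trivial inequalities. We then show that it is $\Sigma_2^p$-hard to tell whether the maximiser can guarantee almost everything or almost nothing. A matching upper bound holds whenever $T$ is polynomially bounded.

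## 2 Continuous-Time Markov Games

A *Markov game* has finitely many locations, each owned by the maximiser (he) or the minimiser (she), an initial distribution, and an absorbing goal region. Each location has a finite non-empty set of actions. An action has a positive rational *rate* and a rational distribution over successors. On entering a location, its owner picks an action. After an exponentially distributed delay with the rate of this action, the successor is drawn.

**Strategies.** A counting strategy maps a location and the number of steps taken to an action (CD) or to a distribution over actions (CR). A history-dependent strategy may randomise and may use the whole sequence of locations and actions. Neither kind sees the delays. We write $\Pr_{\sigma,\tau}(t)$ for the probability of reaching the goal by time $t$ when the maximiser plays $\sigma$ and the minimiser plays $\tau$.

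**Values.** For $\mathcal C\in\{CD,CR\}$, the *lower* and the *upper value* are
$$\underline v_{\mathcal C}=\sup_{\sigma\in\mathcal C}\inf_{\tau\in\mathcal C}\Pr\nolimits_{\sigma,\tau}(t),\qquad \overline v_{\mathcal C}=\inf_{\tau\in\mathcal C}\sup_{\sigma\in\mathcal C}\Pr\nolimits_{\sigma,\tau}(t).$$
For history-dependent strategies the two expressions agree [3], and we denote them by $v_H$.

A play meets each pair of a location and a step number at most once. A CR strategy can therefore draw all its decisions independently in advance, so it is a mixture of CD strategies. Hence the inner optimisation can always be restricted to CD, and
$$0\le \underline v_{CD}\le\underline v_{CR}\le\overline v_{CR}\le\overline v_{CD}\le1. \tag{1}$$

**Delays.** Let $\Gamma_m$ be a sum of $m$ independent exponential variables of rate $1$. For $0\le x\le m$, the Chernoff bound gives
$$\Pr(\Gamma_m\ge m+x)\le e^{-x^2/(4m)},\qquad \Pr(\Gamma_m\le m-x)\le e^{-x^2/(4m)}. \tag{2}$$

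## 3 The Gap between Lower and Upper Value

Let $\gamma_{\mathcal C}(T)$ be the supremum of $\overline v_{\mathcal C}-\underline v_{\mathcal C}$ over all games and time bounds $t>0$ with $\lambda t\le T$, where $\lambda$ is the largest rate. By (1), we have $\gamma_{CR}\le\gamma_{CD}$. We first construct games with a large gap for randomised strategies. We then show that simple deterministic strategies prevent a much larger gap in any game.

### 3.1 A Stopping Game

In the following game, the maximiser can spend time on a small chance of winning immediately. The minimiser wins if she stops him after he has spent some, but she cannot see whether he has. The idea of a blind player who must choose when to stop comes from the Big Match [2].

Fix $n\ge16$, and put $\ell=\lceil\ln n\rceil$ and $K=n^2\ell$. The game $\mathcal G_n$ has rounds $i=1,\dots,K$, each with a maximiser location $a_i$ and a minimiser location $d_i$. It also has a losing sink $a_{K+1}$ and a waiting line $w_2\to w_3\to\dots\to w_{4K}$. The play starts in $a_1$, and the goal is $w_{4K}$.

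- In $a_i$, the maximiser can *pass*, which leads to $d_i$. He can also *gamble*, which leads to the goal with probability $1/n$ and to $d_i$ otherwise.
- In $d_i$, the minimiser can *continue* to $a_{i+1}$, or *stop* and move to $w_{2i}$.

Gambling has rate $1/n$, and all other actions have rate $1$. A stopped play reaches the goal after exactly $4K$ steps. The time bound is $t_n=4K+4n\ell$.

We represent the delays by independent rate-$1$ exponential variables $E_1,\dots,E_{4K}$. Step $j$ takes time $nE_j$ if it is a gamble, and $E_j$ otherwise. By (2), each of the events
$$\textstyle\sum_jE_j\ge4K+4n\ell,\qquad \sum_jE_j\le4K-4n\ell \tag{3}$$
has probability at most $e^{-\ell}\le1/n$.

If the maximiser knows her strategy, he can gamble during a period in which she is unlikely to stop.

**Lemma 3.1.** *In $\mathcal G_n$, we have $\overline v_{CR}\ge1-5/n$.*

**Proof.** Fix a CR strategy of the minimiser and draw its decisions in advance. Let $I\in\{1,\dots,K,\infty\}$ be the first round whose decision is to stop. Split the rounds into $n$ windows of $n\ell$ consecutive rounds. Some window $W$ has $\Pr(I\in W)\le1/n$. The maximiser gambles exactly in the rounds of $W$.

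If $I$ precedes $W$, no gamble takes place, and he wins unless the first event in (3) occurs.

If $I$ comes after $W$, he reaches the goal by a gamble unless all $n\ell$ gambles fail, which has probability $(1-1/n)^{n\ell}\le1/n$. A successful gamble is completed by time
$$\sum_{j\le2K}E_j+n\sum_{i\in W}E_{2i-1}.$$
By (2), the first term exceeds $5K/2$ with probability at most $e^{-K/32}\le1/n$. The second exceeds $3K/2$ with probability at most $e^{-n\ell/16}\le1/n$. Otherwise the total is at most $4K<t_n$.

He therefore wins outside five events of probability at most $1/n$ each. ∎

If the minimiser knows his strategy, she can stop once he has probably lost too much time. This happens long before he is likely to win a gamble.

**Lemma 3.2.** *In $\mathcal G_n$, we have $\underline v_{CR}\le21\ell/n$.*

**Proof.** Fix a CR strategy of the maximiser. Let $\xi_i$ be the indicator of his decision to gamble in round $i$. The $\xi_i$ are independent. Put $g_i=\mathbb E\xi_i$ and $G_i=g_1+\dots+g_i$. The minimiser stops in the first round $I$ with $G_I\ge20\ell$, and never stops if there is no such round.

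In both cases, the goal is reached by a gamble with probability at most $(20\ell+1)/n$. The only other way to reach it is through the waiting line. This requires that $I$ exists, and it takes time
$$\sum_{j\le 4K}E_j+(n-1)D,\qquad\text{where } D=\sum_{i\le I}\xi_iE_{2i-1}.$$
If this time is at most $t_n$, then either the second event in (3) occurs or $(n-1)D\le8n\ell$. The latter implies $D\le9\ell$. By Markov's inequality,
$$\Pr(D\le9\ell)\le e^{9\ell}\,\mathbb E e^{-D}=e^{9\ell}\prod_{i\le I}(1-g_i/2)\le e^{9\ell-G_I/2}\le1/n.$$
The maximiser thus wins with probability at most $(20\ell+3)/n\le21\ell/n$. ∎

### 3.2 Discounted Strategies

For the converse, we replace the deadline by exponential discounting. The discounted game has positional optimal strategies, and at least one of them retains a guarantee under the deadline.

**Lemma 3.3.** *For all sufficiently large $T$, every game with $\lambda t\le T$ satisfies*
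$$\overline v_{CD}-\underline v_{CD}\le1-\frac1{6e}\sqrt{\frac{\ln T}{T}}.$$

**Proof.** We generate all delays from one Poisson process of rate $T/t\ge\lambda$. Each of its ticks completes the current action, of rate $r$, with probability $rt/T$. Let $N\in\mathbb N\cup\{\infty\}$ be the number of ticks needed to reach the goal. As the strategies do not see time, $N$ is independent of the tick times. Hence
$$\Pr\nolimits_{\sigma,\tau}(t)=\mathbb E_{\sigma,\tau}\,u(N),\qquad\text{where } u(j)=\Pr(Z\ge j),$$
and $Z$ is Poisson distributed with mean $T$.

Put $\varphi(x)=e^{-x/T}$, with $\varphi(\infty)=0$. Then $\mathbb E\varphi(N)$ is the probability of reaching the goal when each tick also aborts the play with probability $1-e^{-1/T}$. This defines a finite turn-based stochastic game in which every move ends the play with positive probability. Such games have a value and deterministic positional optimal strategies [11]. So there are a number $w$ and strategies $\sigma^*,\tau^*\in CD$ such that, for all $\sigma$ and $\tau$,
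$$\mathbb E_{\sigma^*,\tau}\,\varphi(N)\ge w\ge\mathbb E_{\sigma,\tau^*}\,\varphi(N). \tag{4}$$

Let $s=\frac14\sqrt{T\ln T}$. From $j!\le e\sqrt j\,(j/e)^j$ and $\ln x\le x-1$, we get
$$\Pr(Z=j)\ge \frac{e^{-(j-T)^2/T}}{e\sqrt j}\qquad(j\ge1).$$
For large $T$ and $|j-T|\le2s$, this is at least $T^{-3/4}/4$. Hence both $\Pr(Z\ge T+s)$ and $\Pr(Z\le T-s)$ are at least $(s-1)T^{-3/4}/4\ge s/T$. By the central limit theorem, both $\Pr(Z\ge T)$ and $\Pr(Z<T)$ are at least $1/3$.

We claim that, for all $j\in\mathbb N\cup\{\infty\}$,
$$3u(j)\ge\varphi(j)-\varphi(T+s),\qquad 3(1-u(j))\ge\varphi(T-s)-\varphi(j). \tag{5}$$
Consider the first inequality. For $j\le T$, its left side is at least $1$. For $T<j<T+s$, its right side is at most $s/T\le u(j)$. For $j\ge T+s$, its right side is not positive. The second inequality follows in the same way from the cases $j\ge T$, $T-s<j<T$, and $j\le T-s$.

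Taking expectations in (5) and using (4), we obtain
$$3\underline v_{CD}\ge w-\varphi(T+s),\qquad 3(1-\overline v_{CD})\ge\varphi(T-s)-w.$$
The right sides add up to $2e^{-1}\sinh(s/T)\ge2s/(eT)$, which proves the lemma. ∎

**Theorem 3.4.** *There are constants $c,C>0$ such that, for all sufficiently large $T$,*
$$1-C\,\frac{\ln^{3/2}T}{\sqrt T}\ \le\ \gamma_{CR}(T)\ \le\ \gamma_{CD}(T)\ \le\ 1-c\,\frac{\ln^{1/2}T}{\sqrt T}.$$
*The lower bound holds for games with two rates and $O(T)$ locations that are acyclic apart from their absorbing locations.*

**Proof.** The upper bound is Lemma 3.3. For the lower bound, take the largest $n$ with $t_n\le T$. Then $n=\Theta(\sqrt{T/\ln T})$. By Lemmas 3.1 and 3.2, the gap of $\mathcal G_n$ is at least $1-(21\ell+5)/n$. ∎

### 3.3 Example

A positive gap already occurs with four locations: a minimiser location, followed by a maximiser location, followed by the goal, together with a sink. Both players have the same two actions. The *slow* action has rate $1$ and moves on. The *fast* action has rate $2$, moves on with probability $2/3$, and otherwise moves to the sink.

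Let $t=1$ and $z=1/e$. If the players choose different actions, the goal is reached in time with probability $m=\frac23(1-z)^2$. If both are slow, the probability is $1-2z=m-a$. If both are fast, it is $\frac49(1-3z^2)=m-b$. Here
$$a=\tfrac13(2z^2+2z-1)\approx0.00214,\qquad b=\tfrac29(1-3z)^2\approx0.00239.$$
A counting maximiser does not know which action the minimiser took. The game is therefore a version of matching pennies, and
$$\underline v_{CD}=m-a\ <\ \underline v_{CR}=\overline v_{CR}=m-\frac{ab}{a+b}\ <\ \overline v_{CD}=m.$$
There is no CD equilibrium, and randomisation helps both players.

Nor is the CR value a finite sum $\sum_i\eta_ie^{\delta_i}$ with algebraic $\eta_i,\delta_i$. Otherwise $ab/(a+b)$ would also be such a sum, say $\sum_i\eta_ie^{\delta_i}$. Regard $a$ and $b$ as polynomials in $z$, and consider
$$F(x)=(a+b)(e^{-x})\cdot\sum_i\eta_ie^{\delta_ix}-(ab)(e^{-x}).$$
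Then $F(1)=0$. By the Lindemann–Weierstrass theorem, the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers, so $F$ vanishes identically. But $a+b=\frac19(24z^2-6z-1)$ has a positive root $z_0\ne1/3$, and $F(-\ln z_0)=b(z_0)^2\ne0$.

The example shows where the proof sketch of [8, Theorem 4.3] fails. It applies the determinacy theorem of [3] to a strategy class that this theorem does not cover. It also replaces randomised decisions by deterministic ones. That is harmless against a fixed opponent, but not against one who may change her reply.

## 4 Extension to Games with Two Given Rates

The ratio of the two rates in $\mathcal G_n$ is unbounded, so one might hope that nearly uniform games behave better. We now fix arbitrary rational rates $0<\lambda_1<\lambda_2$. A *two-rate game of length $N$* uses only these rates, and each of its plays enters the goal after exactly $N$ steps.

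### 4.1 Credit Games

It is convenient to keep track of time with integers. A *credit game* is played on a finite acyclic multigraph with one initial and one final position. Every non-final position belongs to a player and has at least one action, which is a rational distribution over its outgoing edges. A position with a single action is a chance position. Each edge carries an integer *credit*. The maximiser wins if the credits along the play sum to at least $1$.

An edge to the final position whose credit has sufficiently large absolute value lets a player *win* or *lose at once*. We define the five values as before, except that CD and CR now denote deterministic and randomised *positional* strategies.

The translation into Markov games uses the standard approximation of a fixed delay by many exponential phases.

**Lemma 4.1.** *Let $\varepsilon>0$, and let $h,W$ be positive integers. There are a rational $t$ and an integer $N$, depending only on $\varepsilon,h,W,\lambda_1,\lambda_2$, with the following property. Every credit game with plays of length at most $h$ and credits of absolute value less than $W$ can be translated into a two-rate game of length $N$ whose five values at time bound $t$ differ from its own by at most $\varepsilon$. For fixed parameters, the translation takes polynomial time.*

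**Proof.** Remove unreachable positions. Give the final position level $h$ and make it the goal. Give every other position the length of a longest path to it as its level. Levels strictly increase along edges.

Let $M$ be a large integer. Replace each edge with credit $w$ from level $i$ to level $j$ by a path through fresh locations. The path has $(W(j-i)+w)M$ steps of rate $\lambda_2$, followed by $(W(j-i)-w)M$ steps of rate $\lambda_1$. All these paths begin with a step of rate $\lambda_2$. An action thus becomes an action of rate $\lambda_2$ that branches into the paths with its original probabilities.

Every play has $N=2WhM$ steps, and each original position is visited at only one step number. Counting strategies therefore correspond to positional strategies of the credit game. History-dependent strategies correspond to each other, and corresponding strategies induce the same distribution over plays.

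Let $\Delta=1/\lambda_1-1/\lambda_2$ and $t_0=WhM(1/\lambda_1+1/\lambda_2)$. Given a play with total credit $S$, its duration has mean $t_0-SM\Delta$ and variance at most $N/\lambda_1^2$. Put $t=t_0-M\Delta/2$. The mean is at most $t-M\Delta/2$ if $S\ge1$, and at least $t+M\Delta/2$ if $S\le0$. By Chebyshev's inequality, the two games have different winners with probability at most $8Wh/(\lambda_1^2\Delta^2M)$. For large $M$, this is at most $\varepsilon$, uniformly over all strategies. ∎

Our main gadget forces a player to commit to a short list of labels, although the play carries only one hidden number.

A *ticket line* of the maximiser, with labels $1,\dots,A$ and rational *risk* $\rho\in(0,1)$, is a path of his positions $p_A\to\dots\to p_1$ that ends in the final position. In $p_j$, he either moves on with credit $0$ or *buys ticket $j$*. If he buys, he loses at once with probability $\rho$, and otherwise moves on with credit $2^j$. To *enter at label $a$* is to move to $p_a$ along an edge with credit $1-2^a$. All earlier edges of such a play will have credit $0$.

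A ticket line of the minimiser is the same, except that she owns the positions and all credits are negated.

**Lemma 4.2.** *Let $f(a)$ be the owner's probability of winning when the line is entered at $a$.*

1. *Every randomised positional strategy satisfies $\sum_af(a)\le1/\rho$.*
2. *Buying exactly the tickets in a set $\Lambda$ gives $f(a)\ge1-\rho|\Lambda|$ for all $a\in\Lambda$.*

**Proof.** Suppose that the owner does not lose at once. With ticket $a$, the total credit in the owner's favour is at least $1$. Without it, the total is at most $1-2^a+\sum_{1\le j<a}2^j=-1$. If ticket $j$ is bought with probability $b_j$, we therefore have
$$f(a)=(1-\rho)\,b_a\prod_{j<a}(1-\rho b_j).$$
This gives the second claim. It also gives
$$\rho f(a)\le\prod_{j<a}(1-\rho b_j)-\prod_{j\le a}(1-\rho b_j),$$
and these differences telescope to at most $1$. ∎

### 4.2 Attainable Values

In a uniform game, all five values coincide [3, 8]. With a second rate, only the inequalities (1) remain.

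**Theorem 4.3.** *Let $0\le x_1\le x_2\le x_3\le x_4\le1$, let $y\in[0,1]$, and let $\varepsilon>0$. There are a two-rate game and a time bound for which $(\underline v_{CD},\underline v_{CR},\overline v_{CR},\overline v_{CD};v_H)$ is within $\varepsilon$ of $(x_1,x_2,x_3,x_4;y)$ in every coordinate.*

**Proof.** Let $V$ be the closure of the set of value vectors of credit games. By Lemma 4.1, it suffices to show that $V$ contains the polytope described in the theorem.

We can join two disjoint games by a new initial position that belongs to chance, to the maximiser, or to the minimiser. The strategies in the two parts are chosen separately. The new value vector is therefore a convex combination, the coordinatewise maximum, or the coordinatewise minimum of the old ones. So $V$ is convex and closed under maxima and minima.

We can also exchange the players, negate all credits, and prefix an edge with credit $1$. So $V$ is closed under the duality
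$$(x_1,x_2,x_3,x_4;y)\mapsto(1-x_4,1-x_3,1-x_2,1-x_1;1-y).$$

Take a ticket line of the maximiser with $n^2$ labels and risk $1/n$, entered at a uniformly random label. By Lemma 4.2, a positional strategy wins with probability at most $1/n$. A history-dependent strategy buys only the first ticket and wins with probability $1-1/n$. Thus $V$ contains $(0,0,0,0;1)$ and its dual $(1,1,1,1;0)$.

A maximum with the former vector sets the last coordinate to $1$, and a minimum with the latter sets it to $0$. Neither changes the other coordinates. By convexity, it remains to realise the five non-decreasing $0$-$1$ patterns in the first four coordinates. The two constant patterns are trivial.

For $(0,0,0,1)$, let the minimiser choose the label of the same ticket line. A uniform choice shows $\overline v_{CR}\le1/n$. Against a deterministic choice, the maximiser buys just that ticket, so $\overline v_{CD}\ge1-1/n$. Duality then gives $(0,1,1,1)$.

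For $(0,0,1,1)$, use the rounds of $\mathcal G_n$. A successful gamble wins at once, and a failed gamble has credit $-1$. Stopping leads to the final position with credit $1$. All other edges have credit $0$, and $a_{K+1}$ is the final position. The reply from Lemma 3.1 loses only if the minimiser stops within the window or all gambles fail. Hence $\overline v_{CR}\ge1-2/n$. The reply from Lemma 3.2 loses only if a gamble succeeds or she stops before any gamble has taken place. Hence $\underline v_{CR}\le(20\ell+1)/n+e^{-20\ell}$. ∎

### 4.3 Complexity

Even without determinacy, the lower value is what a counting controller can guarantee, so one would like to approximate it. In a two-rate game, $v_H$ can be approximated in polynomial time by backward induction over locations and numbers of fast steps. We show that the counting values are much harder.

We use two published results.

- **Gap $\forall\exists$-3SAT** (Ko and Lin [5]; see also [4]). There is a $\delta>0$ for which it is $\Sigma_2^p$-hard to distinguish the following cases for a 3CNF formula $\Psi(X,Y)$. In the *positive* case, there is an assignment $x$ to $X$ such that, for every assignment $y$ to $Y$, the pair $(x,y)$ falsifies at least a $\delta$ fraction of the clauses. In the *negative* case, every $x$ extends to a satisfying assignment.
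- **Parallel repetition** (Raz [10]). For every $\delta'>0$ and every bound on the number of answers, there is a $\theta<1$ with the following property. If a two-prover one-round game within this bound has value at most $1-\delta'$, then its $k$-fold parallel repetition has value at most $\theta^k$.

The difficulty is that a ticket line restricts the maximiser to a short list of answers, not to a single one. The next lemma shows that short local lists with an extension property come from a few global assignments. The minimiser can then prepare for all of these, provided that her tickets are much less risky than his.

**Lemma 4.4.** *Let $d,Q\ge1$ be integers, $r=d(Q+1)$, and $|X|\ge r$. For each $U\subseteq X$ with $|U|\le r$, let $\Lambda_U$ be a set of assignments to $U$. Assume that*

1. *$|\Lambda_U|\le Q$ whenever $|U|=r$, and*
2. *every member of $\Lambda_U$ extends to a member of $\Lambda_{U'}$ whenever $U\subseteq U'$ and $|U'|\le r$.*

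*Then there are at most $Q$ assignments to $X$ such that every member of every $\Lambda_U$ with $|U|\le d$ is a restriction of one of them.*

**Proof.** The assumptions imply that $|\Lambda_U|$ is monotone in $U$ and never exceeds $Q$. Start with $U_0=\emptyset$. While some $U$ with $|U|\le d$ satisfies $|\Lambda_{U_0\cup U}|>|\Lambda_{U_0}|$, add $U$ to $U_0$. This preserves $|U_0|\le d|\Lambda_{U_0}|\le dQ$. Hence all sets considered have size at most $r$, and the process ends.

Now let $|U|\le d$. The lists $\Lambda_{U_0}$ and $\Lambda_{U_0\cup U}$ have the same size. Each $\pi\in\Lambda_{U_0}$ therefore has exactly one extension $\pi_U\in\Lambda_{U_0\cup U}$, and these extensions exhaust $\Lambda_{U_0\cup U}$.

Define an assignment $x_\pi$ to $X$ by $x_\pi(z)=\pi_{\{z\}}(z)$. For $z\in U$, the assignment $\pi_{\{z\}}$ extends to a member of $\Lambda_{U_0\cup U}$. This member extends $\pi$, so it is $\pi_U$. Thus $\pi_U$ agrees with $x_\pi$ on $U$. Finally, every member of $\Lambda_U$ extends to some $\pi_U$, and is therefore a restriction of $x_\pi$. ∎

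**Theorem 4.5.** *For every $0<\varepsilon<1/2$, there are constants $t$ and $N$, depending only on $\varepsilon,\lambda_1,\lambda_2$, such that it is $\Sigma_2^p$-hard to distinguish $\underline v_{CD}\ge1-\varepsilon$ from $\underline v_{CR}\le\varepsilon$ for two-rate games of length $N$ with time bound $t$.*

**Proof.** By Lemma 4.1, it suffices to prove this for credit games whose play lengths and credits are bounded in terms of $\varepsilon$. We may assume that $1/\varepsilon$ is an integer.

Let $\theta$ be the parallel repetition constant for $\delta'=\delta/3$ and at most eight answers per prover. Put
$$\rho_A=\varepsilon/2,\qquad Q=2/\varepsilon^2,\qquad \rho_D=\varepsilon/Q.$$
Choose $k$ with $\theta^k\le\rho_D\varepsilon/2$, and put $r=3k(Q+1)$. Given $\Psi(X,Y)$, we repeat literals so that each clause has exactly three, and we add unused variables so that $|X|\ge r$.

*The game.* For every $U\subseteq X$ of size $r$, the maximiser has a ticket line $A_U$ with risk $\rho_A$. Its labels are the assignments to $U$, numbered in any order. For every $k$-tuple $\mathbf z$ of variables, the minimiser has a ticket line $D_{\mathbf z}$ with risk $\rho_D$ and labels $\{0,1\}^k$.

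The play begins as follows, with credit $0$ until a line is entered.

1. Chance draws a uniformly random $k$-tuple $\mathbf c$ of clauses. Let $X_{\mathbf c}$ and $Y_{\mathbf c}$ be the variables from $X$ and $Y$ that occur in it.
2. The maximiser chooses an assignment $\alpha$ to $X_{\mathbf c}$.
3. In position $(\mathbf c,\alpha)$, the minimiser answers or challenges.

To *answer*, she chooses an assignment $\beta$ to $Y_{\mathbf c}$ such that $\alpha\cup\beta$ satisfies all clauses of $\mathbf c$. Chance independently picks a uniformly random literal in each clause, which yields a tuple $\mathbf z$ of variables. The play enters $D_{\mathbf z}$ at the label that $\alpha\cup\beta$ gives to $\mathbf z$.

To *challenge*, she moves to the position $(U,\alpha)$ with $U=X_{\mathbf c}$. While $|U|<r$, she names a variable in $X\setminus U$, he chooses its value, and $(U,\alpha)$ is extended accordingly. Once $|U|=r$, the play enters $A_U$ at $\alpha$. (This phase is a bounded form of the existential pebble game [6].)

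Since $k$ and $r$ are constants, the game can be built in polynomial time, and its play lengths and credits are bounded by constants.

*The positive case.* Let $x$ be a witness. The maximiser assigns all variables according to $x$, and buys only the ticket $x|_U$ in $A_U$. Fix any randomised positional strategy of the minimiser. She wins through a challenge with probability at most $\rho_A$. Let $p$ be the probability that she answers and wins.

Consider the usual clause-versus-variable game for $x$. The first prover receives a random clause and returns an assignment to its variables. The second receives the variable of a random literal of this clause and returns a bit. They win if the assignment satisfies the clause, agrees with $x$ on the variables from $X$, and agrees with the bit.

A deterministic second prover defines an assignment $y$ to $Y$. On a clause falsified by $(x,y)$, every satisfying assignment that agrees with $x$ differs from $y$ on some variable. The provers then lose with probability at least $1/3$. The value of this game is therefore at most $1-\delta/3$.

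The minimiser's strategy yields provers for the $k$-fold repetition. On question $\mathbf c$, the first prover simulates her decision in $(\mathbf c,\alpha)$ with $\alpha=x|_{X_{\mathbf c}}$. If she answers $\beta$, he replies according to $\alpha\cup\beta$, and otherwise arbitrarily. Let $f_{\mathbf z}(a)$ be her winning probability in $D_{\mathbf z}$ from label $a$. On question $\mathbf z$, the second prover returns each $a$ with probability at least $\rho_Df_{\mathbf z}(a)$. This is possible by Lemma 4.2.

These provers win with probability at least $\rho_Dp$. Hence $p\le\theta^k/\rho_D\le\varepsilon/2$, and $\underline v_{CD}\ge1-\varepsilon$.

*The negative case.* Fix any randomised positional strategy of the maximiser. For $|U|=r$, let $\Lambda_U$ contain the labels from which he wins $A_U$ with probability greater than $\varepsilon$. By Lemma 4.2, we have $|\Lambda_U|\le1/(\rho_A\varepsilon)=Q$.

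For smaller $U$, we define $\Lambda_U$ by downward induction. It contains $\alpha$ if and only if, for every $z\in X\setminus U$, some extension of $\alpha$ lies in $\Lambda_{U\cup\{z\}}$. These lists satisfy the assumptions of Lemma 4.4 with $d=3k$. Let $x_1,\dots,x_q$, with $q\le Q$, be the resulting assignments. For each $x_i$, choose $y_i$ such that $(x_i,y_i)$ satisfies $\Psi$.

In position $(\mathbf c,\alpha)$, the minimiser plays as follows.

- If $\alpha\notin\Lambda_{X_{\mathbf c}}$, she challenges. By the definition of the lists, she can always name a variable for which neither extension is listed. The play thus enters some $A_U$ at a label outside $\Lambda_U$, and the maximiser wins with probability at most $\varepsilon$.
- If $\alpha\in\Lambda_{X_{\mathbf c}}$, then $\alpha$ is a restriction of some $x_i$, and she answers according to $y_i$. In each $D_{\mathbf z}$, she buys exactly the labels that $(x_1,y_1),\dots,(x_q,y_q)$ give to $\mathbf z$. By Lemma 4.2, she loses with probability at most $Q\rho_D=\varepsilon$.

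This reply is deterministic and positional. Hence $\underline v_{CR}\le\varepsilon$. ∎

By (1), the theorem applies to deterministic and randomised strategies alike. The complexity class cannot be raised as long as $\lambda t$ is polynomially bounded.

**Corollary 4.6.** *Fix a rational $0<\varepsilon<1/2$ and $\mathcal C\in\{CD,CR\}$. For Markov games given with a rational time bound $t$ and a unary upper bound on $\lambda t$, the promise problem of distinguishing $\underline v_{\mathcal C}\ge1-\varepsilon$ from $\underline v_{\mathcal C}\le\varepsilon$ is $\Sigma_2^p$-complete. It remains so on the instances of Theorem 4.5.*

**Proof.** Only membership is left. Let $\eta=(1-2\varepsilon)/8$ and $N=\lceil\lambda t/\eta\rceil$. By Markov's inequality, more than $N$ steps occur by time $t$ with probability at most $\eta$. Rounding each of the first $N$ decisions by at most $\eta/N$ in total variation costs at most another $\eta$. The rounded strategy has a description of polynomial size.

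We existentially guess such a description, deterministic if $\mathcal C=CD$, and universally choose a CD reply for the first $N$ steps. The pair induces a continuous-time Markov chain of polynomial size, whose states record the location, the step number, and the chosen action. Uniformisation approximates its time-bounded reachability probability within $\eta$ in polynomial time. We accept if the result is at least $1/2$. This is correct because the total error is at most $3\eta<1/2-\varepsilon$. ∎
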